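# The feedback cost of entanglement across a damping-dephasing channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Past a threshold in its damping probability, a qubit channel with $T_1$ and $T_2$ noise is antidegradable, and entanglement can be shared across it at a positive rate only if the receiver talks back. We ask how much feedback this takes. Let $g$ and $p$ be the damping and dephasing probabilities, and suppose that $\kappa=g/[(1-g)(1-2p)^2]$ is finite and larger than one. We prove that $R$ bits of feedback per channel use yield $(1+o(1))R\log(1/R)/\log\kappa$ ebits per use as $R\to0$, and no more. One backward message and no forward side channel suffice, while the upper bound covers adaptive protocols with unlimited forward communication. At zero temperature the feedback spent per ebit can therefore be made arbitrarily small. A thermal bath changes this: for a qubit of energy $\hbar\omega$, the least number of feedback bits per ebit is $(1+o(1))(k_BT/\hbar\omega)\ln\kappa$ as $T\to0$. The first law also holds for erasure channels of any fixed dimension and erasure probability $1/2<g<1$, with $\kappa=g/(1-g)$.

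## 1 Introduction

The rate at which a noisy channel can distribute entanglement depends on the classical communication that accompanies it. Forward messages alone do not raise this rate [BKN00], but backward messages can [BDS97, GPLS09, LLS09]. The contrast is greatest for antidegradable channels. Their capacity is zero without feedback and often positive with it.

The backward and two-way capacities treat feedback as free, so they do not tell us how much of it is needed. Trade-offs with limited *forward* communication have been studied [DHW04, Wil26, Pol26]. We have not found a corresponding result for feedback over an antidegradable channel, although two bounds follow from known work. Running a fixed protocol for a fraction of the time gives an entanglement rate linear in the feedback rate $R$. In the other direction, the strong converse of Kondra et al. [KBK+26, Prop. 2] gives an upper bound $O(\sqrt R\log(1/R))$ once the sender is made to guess the feedback. Later strong converses cover all channels [BT26, CT26].

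The damping-dephasing channel is a natural place to ask the question. Siddhu, Abdelhadi, Jochym-O'Connor and Smolin [SAJS24] gave an explicit antidegrading map for it, together with a dual-rail protocol that uses only backward messages and keeps working in the antidegradable region. Multi-rail protocols [MSGL24, AJSS24] and two-way upper bounds [Pir26] are also available. In all of these works the feedback is unlimited.

In this work we determine the capacity of this channel to leading order in small $R$, including the constant, whenever the channel is strictly beyond its antidegradability threshold and is not entanglement breaking. The result extends to low temperatures (Theorem 1) and to erasure channels (Theorem 2). In the protocol, the receiver reports a sparse set of blocks, which he chooses so that the channel on those blocks has the statistics of its complement. The upper bound shows that the antidegrading map yields an operator with a single negative eigenvalue, $-1/\kappa$, and that this eigenvalue fixes the price of feedback.

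Several ingredients have precedents. Spreading an excitation over many modes to detect dephasing is error filtration [GLMP05]. Comparing two copies of a decoder underlies [KBK+26]. Complex interpolation gives distillation converses in [Lam26]. A fractional form of extendibility gives optimal fidelities for antidegradable erasure channels in [CAS26]. The $2\times2$ matrix in Lemma 1 is familiar from spectral bounds on intersecting families [Fri08].

## 2 Preliminaries

### 2.1 Isometric representation

All systems are finite dimensional and $\log$ is base 2. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\diamond$ for the completely bounded trace norm of a linear map. The latter is multiplicative under tensor products and equals one for a channel.

An isometry $V=\sum_eO_e\otimes|e\rangle$ from $A'$ to $BE$ defines the channel $\mathcal N(\rho)=\operatorname{Tr}_E V\rho V^\dagger$. Let $\Pi=VV^\dagger$, let $B'$ be a copy of $B$, and let $\mathbb S$ swap $B$ and $B'$. To any operator $J$ on $BE$ we associate a linear map from $A'$ to $BB'$,

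$$
\mathcal X_J(\rho)=\mathbb S\operatorname{Tr}_E\big[J_{B'E}\,(V\rho V^\dagger)_{BE}\big]
=\mathbb S\sum_{e,e'}O_e\rho O_{e'}^\dagger\otimes\langle e'|J|e\rangle. \tag{1}
$$

The two partial traces of $\mathbb S(M_1\otimes M_2)$ are $M_2M_1$ and $M_1M_2$. Hence

$$
\operatorname{Tr}_{B'}\mathcal X_J(\rho)=\operatorname{Tr}_E[JV\rho V^\dagger],\qquad
\operatorname{Tr}_{B}\mathcal X_J(\rho)=\operatorname{Tr}_E[V\rho V^\dagger J]. \tag{2}
$$

### 2.2 Entropic quantities and capacities with limited feedback

The coherent information of a state $\omega_{AB}$ is $I_c(\omega)=S(\omega_B)-S(\omega_{AB})$. It is at least $-\log\dim A$. For a mixture of $k$ states, the usual bounds on the entropy of a mixture give

$$
I_c\Big(\sum_i\pi_i\omega_i\Big)\ge\sum_i\pi_iI_c(\omega_i)-\log k. \tag{3}
$$

In a protocol with feedback rate $R$, Alice and Bob start from a product state and use $\mathcal N$ a total of $n$ times. They may interleave these uses with arbitrary local operations and any number of rounds of classical communication. The list of all messages sent by Bob takes at most $2^{nR}$ values. At the end they hold a state of overlap $F$ with the maximally entangled state $\Phi_K$ of Schmidt rank $K$.

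The supremum of the rates $(\log K)/n$ achievable with $F\to1$ is denoted $\mathcal E_\leftrightarrow(\mathcal N,R)$ when forward classical communication is free. It is denoted $\mathcal E_\leftarrow(\mathcal N,R)$ when Alice can reach Bob only through $\mathcal N$. Clearly $\mathcal E_\leftarrow\le\mathcal E_\leftrightarrow$.

### 2.3 Coding theorems and the three-circles method

We use three standard results.

*Hashing* [DW05, DHW04]. From many copies of $\omega_{AB}$, ebits can be distilled at any rate below $I_c(\omega)$ using one forward message. Any message rate above the mutual information of $A$ with a purifying system suffices. This mutual information is at most $2\log\dim A$.

*Channel simulation* [BSST02, Win02]. Let $(X,Z)$ be a pair of finite random variables, and suppose Bob sees $k$ independent copies of $X$. Given shared randomness and a message from Bob of any rate above $I(X;Z)$, both parties can output a common string $Z^k$. The law of $(X^k,Z^k)$ approaches the i.i.d. law in total variation as $k\to\infty$.

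*Hadamard's three-circles theorem.* Let $\phi$ be analytic on a neighbourhood of $r\le|w|\le1$, and let $r<\mu<1$. With $\theta=\log\mu/\log r$,

$$
|\phi(\mu)|\le\Big(\max_{|w|=1}|\phi|\Big)^{1-\theta}\Big(\max_{|w|=r}|\phi|\Big)^{\theta}. \tag{4}
$$

## 3 Damping-Dephasing Channel

### 3.1 Zero temperature

The channel $\mathcal F$ is amplitude damping with probability $g$ composed with dephasing with probability $p$. Put

$$
\tau=(1-g)(1-2p)^2,\qquad \nu=1-g-\tau,\qquad \kappa=g/\tau .
$$

Then $\mathcal F$ takes $|1\rangle$ to $|0\rangle$ with probability $g$ and multiplies off-diagonal entries by $\sqrt\tau$. In terms of decay times, $g=1-e^{-t/T_1}$ and $\tau=e^{-2t/T_2}$.

The channel is antidegradable exactly when $\kappa\ge1$, that is, when $g\ge g_{\max}(p)=(1-2p)^2/[1+(1-2p)^2]$ [SAJS24, MSGL24]. Throughout we fix

$$
0\le p<\tfrac12,\qquad g_{\max}(p)<g<1, \tag{5}
$$

so that $1<\kappa<\infty$. Implied constants depend only on $p$ and $g$.

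### 3.2 Nonzero temperature

Let $\overline{\mathcal F}$ be $\mathcal F$ with the roles of $|0\rangle$ and $|1\rangle$ exchanged. A bath at temperature $T$ gives the channel

$$
\mathcal F_N=(1-N)\mathcal F+N\overline{\mathcal F},\qquad N=\frac1{1+e^{\hbar\omega/k_BT}} .
$$

Its transition probabilities are $gN$ for $0\to1$ and $g(1-N)$ for $1\to0$. Off-diagonal entries are still multiplied by $\sqrt\tau$.

It is useful to separate white noise from $\mathcal F_N$. Let $\mathcal R(\rho)=\operatorname{Tr}(\rho)I/2$, and let $\mathcal G$ be the channel with isometry

$$
\begin{aligned}
V|0\rangle&=\sqrt{1-\epsilon}\,|0,0\rangle+\sqrt\epsilon\,|1,3\rangle,\\
V|1\rangle&=\sqrt a\,|1,0\rangle+\sqrt b\,|0,1\rangle+\sqrt{1-a-b}\,|1,2\rangle ,
\end{aligned}\tag{6}
$$

where the second label belongs to $E$. For $N\le1/2$ and $0\le q\le g^2N/2$ we have

$$
\mathcal F_N=(1-q)\mathcal G+q\mathcal R \tag{7}
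$$

with parameters determined by

$$
(1-q)\epsilon=gN-\tfrac q2,\qquad (1-q)b=g(1-N)-\tfrac q2,\qquad (1-q)^2(1-\epsilon)a=\tau .
$$

These parameters satisfy $a+b\le1$, because

$$
(1-q)^2(1-\epsilon)(1-b)\ge1-g+g^2N(1-N)-q\ge\tau .
$$

The ratio $\mu=a/b$ equals $(1+O(N))/\kappa$. It is exactly $1/\kappa$ when $N=0$.

### 3.3 Spectrum of the antidegrading map

**Lemma 1.** *For the isometry (6) with $0<\mu=a/b<1$, there is a Hermitian operator $J_0$ on $BE$ such that*

*(a) $\mathcal X_{J_0}$ is a channel;*

*(b) $J_0V=V$, and the spectrum of $J_0$ lies in $\{-\mu\}\cup[0,1]$.*

*The projector $Q$ onto the eigenspace of $-\mu$ satisfies $\|\mathcal X_Q\|_\diamond\le2$.*

*Proof.* Let $\mathcal M$ be the channel from $E$ to $B$ with Kraus operators

$$
|0\rangle\langle0|+\sqrt\mu\,|1\rangle\langle1|,\qquad \sqrt{1-\mu}\,|0\rangle\langle1|,\qquad |1\rangle\langle2|,\qquad |1\rangle\langle3| ,
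$$

and set

$$
J_0=\sum_{e,e'}\mathcal M(|e\rangle\langle e'|)\otimes|e'\rangle\langle e| . \tag{8}
$$

This operator fixes $|0,0\rangle$, $|1,2\rangle$ and $|1,3\rangle$. It multiplies $|1,1\rangle$ by $\mu$, and it annihilates $|0,2\rangle$ and $|0,3\rangle$. On the ordered pair $|1,0\rangle,|0,1\rangle$ it acts as

$$
\begin{pmatrix}0&\sqrt\mu\\ \sqrt\mu&1-\mu\end{pmatrix}. \tag{9}
$$

The eigenvectors of this matrix are $(\sqrt\mu,1)$ with eigenvalue $1$ and $(1,-\sqrt\mu)$ with eigenvalue $-\mu$. Comparing with (6) gives (b).

For a state $\rho$, equations (1) and (8) give $\mathcal X_{J_0}(\rho)=\mathbb S\sigma$, where $\sigma=(\mathrm{id}\otimes\mathcal M)(V\rho V^\dagger)$ is a state. By (2) and (b), $\operatorname{Tr}\mathbb S\sigma=1$. So $\sigma$ is supported on the symmetric subspace and $\mathbb S\sigma=\sigma$. Thus $\mathcal X_{J_0}$ is the channel $\rho\mapsto\sigma$, which proves (a).

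Finally, if $J$ is a matrix unit, then (1) shows $\|\mathcal X_J\|_\diamond\le1$. The absolute values of the entries of $Q$ sum to $(1+\sqrt\mu)^2/(1+\mu)\le2$. ∎

## 4 Entanglement Distillation with Limited Feedback

Our main result covers small feedback rates and low temperatures together.

**Theorem 1.** *Assume (5). There are constants $C$ and $\Lambda_0$, depending only on $p$ and $g$, with the following property. If $R>0$, $N\ge0$ and $\Lambda:=\log\frac1{R+N}\ge\Lambda_0$, then*

$$
\frac{R}{\log\kappa}\,(\Lambda-2\log\Lambda-C)\;\le\;\mathcal E_\leftarrow(\mathcal F_N,R)\;\le\;\mathcal E_\leftrightarrow(\mathcal F_N,R)\;\le\;\frac{R}{\log\kappa}\,(\Lambda+C). \tag{10}
$$

We prove the lower bound in Sec. 4.1 and the upper bound in Secs. 4.2 and 4.3.

### 4.1 Backward only distillation protocol

Alice puts a single excitation in a superposition over many channel uses. It reaches Bob coherently with probability $\tau$, reaches him dephased with probability $\nu$, and is lost with probability $g$. Bob can almost perfectly tell these cases apart. He reports a sample of blocks in which the frequencies $\tau$ and $g$ are exchanged.

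**Lemma 2.** *The lower bound in (10) is achievable with a single backward message.*

*Proof.* Take $\Lambda$ large and set

$$
m=\lceil\Lambda\rceil,\qquad d=\lfloor2^\Lambda/(m\Lambda)\rfloor,\qquad L=dm .
$$

Then $LR\le1/\Lambda$, $LN\le1/\Lambda$, and $\log d=\Lambda-2\log\Lambda-O(1)$.

*Encoding.* A block consists of $L$ channel uses, divided into $d$ groups of size $m$. Let $|W_j\rangle$ be the uniform superposition of the $m$ states that have a single excitation, located in group $j$. In each block Alice prepares $d^{-1/2}\sum_j|j\rangle_A|W_j\rangle$ and sends the second factor.

Bob makes a projective measurement with outcome $X$. The outcome is $+$ on the span of the $|W_j\rangle$, it is $-$ on the vacuum $|0\cdots0\rangle$, and it is $0$ on the orthogonal complement of these.

On operators supported in the one-excitation subspace,

$$
\mathcal F^{\otimes L}(\rho)=\tau\rho+\nu\,\mathrm{diag}(\rho)+g\operatorname{Tr}(\rho)\,|0\cdots0\rangle\langle0\cdots0| .
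$$

At $N=0$ the state after the measurement is therefore the following mixture. Here "classically correlated" means $d^{-1}\sum_j|j\rangle\langle j|\otimes\sigma_j$ with mutually orthogonal $\sigma_j$.

| $X$ | probability | state | $I_c$ |
|---|---|---|---|
| $+$ | $\tau$ | maximally entangled | $\log d$ |
| $+$ | $\nu/m$ | classically correlated | $0$ |
| $0$ | $\nu(1-1/m)$ | classically correlated | $0$ |
| $-$ | $g$ | $I/d$ tensored with the vacuum | $-\log d$ |

For general $N$, this mixture has weight $1-\delta$, where $\delta=1-(1-N)^L\le1/\Lambda$, and some other state has weight $\delta$. The probabilities $(\pi_+,\pi_0,\pi_-)$ of the outcomes thus equal $(\tau,\nu,g)+O(1/\Lambda)$.

*Selection.* Let $(\gamma_+,\gamma_0,\gamma_-)=(\kappa,1,1/\kappa)$, and let $0<s\le1/(2\kappa)$. Bob accepts a block with outcome $x$ with probability $s\gamma_x$. Write $Z=1$ for acceptance and $Z=0$ otherwise.

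The mutual information $I(X;Z)$ is at most the average relative entropy from the law of $Z$ given $X$ to any fixed law. We choose the Bernoulli law with parameter $s$ and apply $\ln(1+y)\le y$ to the term $Z=0$. This gives

$$
I(X;Z)\ln2\le\sum_x\pi_x\Big[s(\gamma_x\ln\gamma_x+1-\gamma_x)+\frac{s^2(1-\gamma_x)^2}{1-s}\Big].
$$

Since $\kappa\tau=g$, we have $\sum_x\pi_x\gamma_x=1+O(1/\Lambda)$ and $\sum_x\pi_x\gamma_x\ln\gamma_x=(g-\tau)\ln\kappa+O(1/\Lambda)$. Hence

$$
I(X;Z)\le s\big[(g-\tau)\log\kappa+O(s+1/\Lambda)\big]. \tag{11}
$$

Now choose

$$
s=\frac{LR}{(g-\tau)\log\kappa}\Big(1-\frac{C_1}\Lambda\Big). \tag{12}
$$

Then $s=O(1/\Lambda)$, uniformly in $C_1$. For a sufficiently large constant $C_1$, (11) gives $I(X;Z)<LR$.

Over many blocks, Bob generates the bits $Z$ by channel simulation, using fewer than $R$ feedback bits per channel use. These bits depend on the quantum systems only through the outcomes $X$. So the joint state is within vanishing trace distance of the one in which each block is accepted independently.

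*Distillation.* The state $\omega$ of an accepted block is a mixture of five states: the four in the table and the thermal remainder. We have $\Pr(Z=1)\le\kappa s$, and (3) gives

$$
\begin{aligned}
\Pr(Z=1)\,I_c(\omega)&\ge s\big[(1-\delta)(\kappa\tau-g/\kappa)\log d-\kappa\delta\log d-\kappa\log5\big]\\
&=s\big[(g-\tau)\log d-O(1)\big],
\end{aligned}\tag{13}
$$

where we used $\delta\log d\le1$. Hashing the accepted blocks produces this many ebits per transmitted block.

Hashing needs about $2\kappa s\log d=O(1)$ forward bits per transmitted block. Alice sends them through $\mathcal F_N$ itself. In the standard basis this is a binary channel with $\Pr(1|1)-\Pr(1|0)=1-g$, so its classical capacity is bounded below by a positive constant. The message therefore costs $O(1)$ extra uses per block, which multiplies the rate by $1-O(1/\Lambda)$.

Dividing (13) by $L$ and inserting (12) gives the rate $R(\log d-O(1))/\log\kappa$. The final overlap is an average over the shared randomness, so that randomness can be fixed in advance. ∎

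### 4.2 Upper bound

Let $F_n(K)$ be the largest overlap with $\Phi_K$ that can be reached by sending part of a pure state through $\mathcal N^{\otimes n}$ and applying a decoding channel, with no classical communication.

**Lemma 3.** *A protocol with feedback rate $R$, overlap $F$ and unlimited forward communication satisfies $F_n(K)\ge2^{-nR}F$.*

*Proof.* Write the final state as a sum over the possible lists of Bob's messages. Some list contributes at least $2^{-nR}F$ to the overlap. Fix that list.

Alice's operations are now trace preserving and receive no input from Bob, so she can perform all of them first. They produce a classical record of her messages and a state on her output and the $n$ channel inputs. For each record, Bob's operations form a trace-nonincreasing completely positive map on $B^n$.

By linearity we may fix the record and take the input pure without lowering the overlap. Completing Bob's map to a channel does not lower it either. ∎

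The next lemma interpolates between a norm bound and a no-cloning bound.

**Lemma 4.** *Let $0<r<\mu<1$. Let $J_w$ be operators on $BE$ that depend analytically on $w$ in a neighbourhood of $r\le|w|\le1$. Suppose that*

*(i) $\|J_w\|\le1$ for $|w|=1$;*

*(ii) $\|\mathcal X_{J_w}\|_\diamond\le c$ for $|w|=r$;*

*(iii) $J_\mu\ge\Pi$.*

*Then, for every $R$,*

$$
\mathcal E_\leftrightarrow(\mathcal N,R)\le\log c+\Big(1+\frac{\log(1/r)}{\log(1/\mu)}\Big)R. \tag{14}
$$

*Proof.* Take an input $\psi$ on $AA'^n$ and a decoder $\mathcal D$ that attain $f=F_n(K)$. Put

$$
|\Psi\rangle=V^{\otimes n}|\psi\rangle,\qquad P=(\mathrm{id}\otimes\mathcal D^\dagger)(\Phi_K).
$$

Then $0\le P\le I$ and $f=\langle\Psi|P|\Psi\rangle$. Define

$$
\phi(w)=\langle\Psi|P\,J_w^{\otimes n}P|\Psi\rangle .
$$

On the unit circle, (i) gives $|\phi|\le\langle\Psi|P^2|\Psi\rangle\le f$.

By (iii), $J_\mu^{\otimes n}\ge\Pi^{\otimes n}$. Since $|\Psi\rangle$ lies in the range of $I_A\otimes\Pi^{\otimes n}$, it follows that $\phi(\mu)\ge f^2$.

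For the inner circle, let $B$, $B'$, $E$ and $\mathbb S$ refer to all $n$ uses, and write $J=J_w^{\otimes n}$ and $\Psi=|\Psi\rangle\langle\Psi|$. We have $J_{BE}=\operatorname{Tr}_{B'}[\mathbb SJ_{B'E}]$. The operator $P_{AB}$ commutes with $J_{B'E}$, and $\mathbb SP_{AB}=P_{AB'}\mathbb S$. Therefore

$$
\phi(w)=\operatorname{Tr}\big[P_{AB}\,\mathbb S\,P_{AB}\,J_{B'E}\Psi\big]
=\operatorname{Tr}\big[P_{AB}P_{AB'}\,(\mathrm{id}_A\otimes\mathcal X_{J_w}^{\otimes n})(\psi)\big].
$$

Let $U$ be an isometry for $\mathcal D$, and call the decoded systems $\hat A$ and $\hat A'$. Then

$$
P_{AB}P_{AB'}=(U\otimes U)^\dagger\,\Phi_{A\hat A}\Phi_{A\hat A'}\,(U\otimes U).
$$

The product of these two maximally entangled projectors has norm $1/K$. So (ii) gives $|\phi|\le c^n/K$ for $|w|=r$.

Now (4) yields $f^2\le f^{1-\theta}(c^n/K)^\theta$, or equivalently

$$
\log K\le n\log c+(1+1/\theta)\log(1/f).
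$$

Insert Lemma 3, divide by $n$, and let $n\to\infty$. ∎

To apply the lemma we move the negative eigenvalue of $J_0$ and leave the rest of the spectrum in place.

**Lemma 5.** *Suppose a channel $\mathcal N$ has a Hermitian operator $J_0$ with properties (a) and (b) of Lemma 1, for some $0<\mu<1$. Let $Q$ project onto the eigenspace of $-\mu$. For $0<R<\mu$,*

$$
\mathcal E_\leftrightarrow(\mathcal N,R)\le\frac{R\log(1/R)}{\log(1/\mu)}+\big(1+3\|\mathcal X_Q\|_\diamond\big)R .
$$

*Proof.* Set

$$
J_w=J_0+\xi(w)Q,\qquad \xi(w)=\frac{(1-\mu^2)w}{1-\mu w}. \tag{15}
$$

On the range of $Q$, the eigenvalue of $J_w$ is $(w-\mu)/(1-\mu w)$. This has modulus one on the unit circle, which gives (i). It vanishes at $w=\mu$, so $J_\mu\ge0$. Together with $J_\mu V=V$, this gives (iii).

For $|w|\le1$ we have $|\xi(w)|\le2|w|$. By (a), condition (ii) then holds with $c=1+2r\|\mathcal X_Q\|_\diamond$. Take $r=R$ in (14) and use $2\log e<3$. ∎

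At zero temperature, Lemmas 1 and 5 give the explicit bound

$$
\mathcal E_\leftrightarrow(\mathcal F,R)\le\frac{R\log(1/R)}{\log\kappa}+7R,\qquad 0<R<1/\kappa .
$$

### 4.3 Cost of an ebit at low temperature

The factor $\log(1/R)$ arose because $c>1$ forced us to shrink the inner circle with $R$. White noise allows us to take $c=1$ on a circle whose radius is proportional to the noise strength.

**Lemma 6.** *Let $\mathcal G$ be as in (6) with $0<\mu=a/b<1$, and let $0<q<\min\{1,12\mu^2\}$. Then, for every $R$,*

$$
\mathcal E_\leftrightarrow\big((1-q)\mathcal G+q\mathcal R,\;R\big)\le\Big(1+\frac{\log(96/q)}{\log(1/\mu)}\Big)R .
$$

The proof is in Appendix A.

*Proof of Theorem 1.* The lower bound is Lemma 2. If $R\ge N$, take $q=0$ in (7) and apply Lemmas 1 and 5. If $R<N$, take $q=g^2N/2$ and apply Lemma 6. In both cases

$$
\mathcal E_\leftrightarrow(\mathcal F_N,R)\le R\,\frac{\log\big(1/\max\{R,N\}\big)+O(1)}{\log(1/\mu)} .
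$$

The numerator is at most $\Lambda+O(1)$. Also $1/\log(1/\mu)=1/\log\kappa+O(N)$ and $N\Lambda=O(1)$. This proves the upper bound. ∎

Define the feedback cost of an ebit as $\inf_{R>0}R/\mathcal E_\leftrightarrow(\mathcal F_N,R)$.

**Corollary.** *Assume (5). The feedback cost of an ebit is zero at $T=0$. For small $T>0$ it is positive, and as $T\to0$ it equals*

$$
\frac{\log\kappa}{\log(1/N)+O(\log\log(1/N))}=(1+o(1))\,\frac{k_BT}{\hbar\omega}\,\ln\kappa .
$$

*The same holds with $\mathcal E_\leftarrow$ in place of $\mathcal E_\leftrightarrow$.*

*Proof.* At $N=0$, let $R\to0$ in (10). For small $N>0$, Lemma 6 with $q=g^2N/2$ bounds $\mathcal E_\leftrightarrow/R$ by $(\log(1/N)+O(1))/\log\kappa$ for all $R$. The lower bound in (10) at $R=N$ matches this up to the stated error. Finally, $\ln(1/N)=\hbar\omega/k_BT+o(1)$. ∎

### 4.4 Erasure channel

The same arguments apply to the standard example of a channel helped by feedback.

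**Theorem 2.** *Let $\mathcal N$ be the erasure channel with fixed input dimension $D\ge2$ and erasure probability $1/2<g<1$. Put $\kappa=g/(1-g)$. As $R\to0$, both $\mathcal E_\leftarrow(\mathcal N,R)$ and $\mathcal E_\leftrightarrow(\mathcal N,R)$ equal*

$$
\frac R{\log\kappa}\Big(\log\frac1R+O\Big(\log\log\frac1R\Big)\Big),
$$

*with an implied constant depending on $g$ and $D$.*

*Proof.* Write $V|i\rangle=\sqrt{1-g}\,|i,\perp\rangle+\sqrt g\,|\!\perp,i\rangle$ and $\mu=1/\kappa$. In (8), let $\mathcal M$ have Kraus operators

$$
|\!\perp\rangle\langle\perp\!|+\sqrt\mu\sum_i|i\rangle\langle i|\qquad\text{and}\qquad\sqrt{1-\mu}\,|\!\perp\rangle\langle i|\quad(0\le i<D).
$$

Then $J_0$ fixes $|\!\perp,\perp\rangle$ and acts as (9) on each pair $|i,\perp\rangle,|\!\perp,i\rangle$. On the span of the $|i,j\rangle$ it is $\mu$ times the swap. So (b) holds, and (a) follows as in Lemma 1. Lemma 5 gives the upper bound.

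For the lower bound, run the protocol of Lemma 2 on two input levels, with $N=0$, $m=1$, $\tau=1-g$ and $\nu=0$. Bob records the erasure pattern. He sets $X=+$ if the unerased positions contain the excitation and $X=-$ otherwise. These outcomes have probabilities $1-g$ and $g$.

Given $X=+$ and the pattern, the state is maximally entangled with rank $d'$, the number of unerased positions. Conditioned on $X=+$, the variable $d'-1$ is binomial with parameters $d-1$ and $1-g$. Hence $\mathbb E[1/d']\le1/(d(1-g))$, and convexity gives $\mathbb E\log d'\ge\log d+\log(1-g)$. Given $X=-$, the coherent information is at least $-\log d$.

Thus (11) and the final estimate in (13) both hold. The classical capacity is positive, so the rest of the proof of Lemma 2 applies. ∎

## 5 Evaluation of the Results

For the damping-dephasing channel at zero temperature, the bounds compare as follows when $R\to0$.

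| Method | Ebits per channel use |
|---|---|
| Dual rail [SAJS24] or reverse coherent information [GPLS09], time shared | linear in $R$ |
| Multi-rail encoding, reporting only arrivals | $\sim\dfrac{(1-2p)^2}{\log\frac1{1-g}}\,R\log\frac1R$ |
| Theorem 1, lower and upper bounds | $\sim\dfrac1{\log\kappa}\,R\log\frac1R$ |
| Upper bound from [KBK+26] and Lemma 3 | $O\big(\sqrt R\log\frac1R\big)$ |

The second row is what the single-excitation encodings of [MSGL24, AJSS24] give when the number of rails grows and the acceptance bits are compressed as in Sec. 4.1. Each reported arrival then costs about $\log\frac1{1-g}$ bits and yields $(1-2p)^2\log d-O(1)$ ebits.

At $p=0.15$ and $g=0.5$, the coefficient of $R\log(1/R)$ in that row is $0.49$, while the optimal coefficient is about $0.97$. As $g$ decreases to $g_{\max}(p)$, the former stays bounded and the latter diverges. Two features account for the difference. Bob separates coherent from dephased arrivals, and he deliberately accepts some blocks in which the excitation was lost, because a less selective sample is cheaper to describe.

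These comparisons are asymptotic. At zero temperature a block has length about $1/(R\log(1/R))$, and both the compression and the hashing act on many blocks.

## 6 Discussion

The ratio $\kappa=(1-e^{-t/T_1})e^{2t/T_2}$ decides whether the damping-dephasing channel is antidegradable. Our results give its size an operational meaning. When feedback is scarce, every $\log\kappa$ bits of it secure one net excitation for the receiver. That excitation carries about $\log\frac1{R+N}$ ebits, since the number of modes it can occupy is limited either by the other signal excitations or by thermal ones. To leading order, further rounds of interaction and free forward communication add nothing.

We have not determined the term of order $R\log\Lambda$ in (10), nor the capacity at a fixed value of $R$. Our lower bound loses $\log\Lambda$ once by reporting only a sparse sample of blocks and once by widening each rail to detect dephasing. Lemma 3 keeps only one feedback string, so it cannot see the first of these losses. A sharper converse may need to use the fact that Bob's outcomes form a complete measurement. The region $g\le g_{\max}(p)$ is also outside our theorems.

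## References

[AJSS24] D. Abdelhadi, T. Jochym-O'Connor, V. Siddhu, J. Smolin. "Adaptive channel reshaping for improved entanglement distillation". arXiv:2410.22295.

[BDS97] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin. "Capacities of quantum erasure channels". Phys. Rev. Lett. 78, 3217 (1997).

[BKN00] H. Barnum, E. Knill, M. A. Nielsen. "On quantum fidelities and channel capacities". IEEE Trans. Inf. Theory 46, 1317 (2000).

[BSST02] C. H. Bennett, P. W. Shor, J. A. Smolin, A. V. Thapliyal. "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem". IEEE Trans. Inf. Theory 48, 2637 (2002).

[BT26] S. Beigi, M. Tomamichel. "Strong converses for quantum channel capacities from blowing-up lemmata". arXiv:2609.11771.

[CAS26] C. Castro-Landolt, R. G. Ahmed, G. Smith. "Optimal fidelity over zero-capacity erasure channels". arXiv:2611.30902.

[CT26] H.-C. Cheng, M. Tomamichel. "No information transmission through quantum channels above capacity". arXiv:2609.08998.

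[DHW04] I. Devetak, A. W. Harrow, A. Winter. "A family of quantum protocols". Phys. Rev. Lett. 93, 230504 (2004).

[DW05] I. Devetak, A. Winter. "Distillation of secret key and entanglement from quantum states". Proc. R. Soc. A 461, 207 (2005).

[Fri08] E. Friedgut. "On the measure of intersecting families, uniqueness and stability". Combinatorica 28, 503 (2008).

[GLMP05] N. Gisin, N. Linden, S. Massar, S. Popescu. "Error filtration and entanglement purification for quantum communication". Phys. Rev. A 72, 012338 (2005).

[GPLS09] R. García-Patrón, S. Pirandola, S. Lloyd, J. H. Shapiro. "Reverse coherent information". Phys. Rev. Lett. 102, 210501 (2009).

[KBK+26] T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß, N. Wyderka. "Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels". arXiv:2608.01308.

[Lam26] L. Lami. "On PPT entanglement distillation". arXiv:2610.12454.

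[LLS09] D. Leung, J. Lim, P. Shor. "Capacity of quantum erasure channel assisted by backwards classical communication". Phys. Rev. Lett. 103, 240505 (2009).

[MSGL24] F. A. Mele, F. Salek, V. Giovannetti, L. Lami. "Quantum communication on the bosonic loss-dephasing channel". arXiv:2401.15634.

[Pir26] S. Pirandola. "Two-way quantum capacity bounds for phase-covariant qubit channels and quantum memories". arXiv:2612.01368.

[Pol26] A. M. Polloreno. "Superadditivity of entanglement distillation with limited forward classical communication". arXiv:2611.40660.

[SAJS24] V. Siddhu, D. Abdelhadi, T. Jochym-O'Connor, J. Smolin. "Entanglement sharing across a damping-dephasing channel". arXiv:2405.06231.

[Wil26] M. M. Wilde. "Static classical-quantum-entanglement trade-offs: an entropic converse and single-letter characterizations". arXiv:2609.23298.

[Win02] A. Winter. "Compression of sources of probability distributions and density operators". arXiv:quant-ph/0208131.

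## A Upper bound with white noise

We prove Lemma 6 by adding to the family (15) a block that acts on the environment of the white noise. This block turns the map in Lemma 4(ii) into a channel.

*Proof.* **The white-noise block.** Give $\mathcal R$ the isometry $V'=2^{-1/2}\sum_{i,j}|i\rangle\langle j|\otimes|ij\rangle_{E'}$. Let $\Pi'=V'V'^\dagger$, and let $\mathcal X'_H$ denote the map (1) built from $V'$ and an operator $H$ on $BE'$. Then

$$
\mathbb S\,\mathcal X'_H(|j\rangle\langle j'|)=\frac12\sum_{i,i'}|i\rangle\langle i'|\otimes\langle i'j'|H|ij\rangle . \tag{16}
$$

We need three facts.

1. The entries of $H$ are twice the entries of the unnormalized Choi matrix of $\mathcal X'_H$, rearranged. So every linear map $\mathcal Y$ from a qubit to $BB'$ equals $\mathcal X'_H$ for a unique $H$. The Choi matrix has trace norm at most $2\|\mathcal Y\|_\diamond$, and comparing Hilbert–Schmidt norms gives $\|H\|\le4\|\mathcal Y\|_\diamond$.

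2. Since $\langle i'j'|\Pi'|ij\rangle=\frac12\delta_{jj'}|i'\rangle\langle i|$, equation (16) gives $\mathcal X'_{\Pi'}(\rho)=\operatorname{Tr}(\rho)\,I/4$.

3. If both partial traces of $\mathcal X'_H$ vanish, then $H\Pi'=\Pi'H=0$. This follows from (2), because the Kraus operators of $V'$ are linearly independent.

Take $J_0$ and $Q$ from Lemma 1. Put $\mathcal Y=\mathcal X_Q$ and $\mathcal Y^\#(\rho)=\mathcal Y(\rho^\dagger)^\dagger$. Both maps have diamond norm at most 2. Since $QV=0$, equation (2) shows that both have vanishing partial traces.

Let $H$ and $H^\#$ satisfy $\mathcal X'_H=\mathcal Y$ and $\mathcal X'_{H^\#}=\mathcal Y^\#$. By facts 1 and 3, they have norm at most 8 and are annihilated on both sides by $\Pi'$.

**Two scalar functions.** Set $r=q/96$, so that $r<\mu^2/8$. With $\xi$ as in (15), define

$$
\alpha(w)=-\xi(r^2/\mu)\,\frac{\mu-w}{\mu-r^2/\mu},\qquad \beta(w)=(\xi+\alpha)(r^2/w).
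$$

Both functions are analytic near the annulus $r\le|w|\le1$, and $\alpha(\mu)=\beta(\mu)=0$.

For $|w|\le1$ we have $|\alpha(w)|\le8r^2/\mu^2\le r$. On the annulus $|r^2/w|\le r$, so $|\beta(w)|\le3r$. The functions $\xi$ and $\alpha$ have real Taylor coefficients, and $r^2/w=\bar w$ on the inner circle. Therefore

$$
\xi(w)+\alpha(w)=\overline{\beta(w)}\qquad\text{for }|w|=r. \tag{17}
$$

**The analytic family.** The channel $(1-q)\mathcal G+q\mathcal R$ has the isometry $\sqrt{1-q}\,V\oplus\sqrt q\,V'$, with environment $E\oplus E'$. Its range projector is at most $\Pi\oplus\Pi'$. With $J_w$ as in (15), set

$$
\tilde J_w=J_w\oplus\Big[\Pi'+\frac{1-q}q\big(\alpha(w)H+\beta(w)H^\#\big)\Big].
$$

We check the hypotheses of Lemma 4.

The term added to $\Pi'$ is supported on the kernel of $\Pi'$ and has norm at most $32r/q<1$. Since $\|J_w\|\le1$ on the unit circle, (i) holds. At $w=\mu$ we have $\tilde J_\mu=J_\mu\oplus\Pi'\ge\Pi\oplus\Pi'$, so (iii) holds.

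On $|w|=r$, fact 2 and (17) show that the map (1) associated with $\tilde J_w$ is

$$
(1-q)\mathcal X_{J_0}+(1-q)\big(\bar\beta\,\mathcal Y+\beta\,\mathcal Y^\#\big)+q\operatorname{Tr}(\cdot)\,I/4 .
$$

The first term is completely positive by Lemma 1. The middle term has traceless outputs, and its Choi matrix is Hermitian with norm at most $2\cdot3r\cdot4=q/4$. The last term has Choi matrix $(q/4)I$. The sum is therefore completely positive and trace preserving, so (ii) holds with $c=1$.

Equation (14) with $r=q/96$ now gives the claim. ∎
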